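# Limits to the Regularization of Linear Programs by Conic Reformulation

Claude

*Autonomous unpublished manuscript*

We exhibit a linear system with $n$ equations, $2n^3$ nonnegative variables and small integer coefficients whose sensitivity to roundoff cannot be removed by any small reformulation, even a semidefinite one. A reformulation need only be solvable for the same sets of available variables as the original system. For large $n$, every reformulation of size at most $2^{n^{1/30}}$ loses solvability, or boundedness of its solutions, under relative errors of $2^{-n^{1/30}}$ in its coefficients. A reformulation of size $2^{O(n\log n)}$ withstands errors of 50 percent. We also prove that a reformulation of the $n\times n$ assignment problem by linear inequalities in nonnegative variables needs size at least $2^{n^{1/3-o(1)}}$ to withstand any fixed relative error.

THE SUBJECT of this paper is the family of linear systems

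$$Ay=e_1,\qquad y\ge0,\qquad y_j=0\quad(j\in J\setminus G).\tag{L}$$

The columns of $A$, indexed by $J$, are the $2n^3$ vectors $\pm(e_a+e_b-e_c)$, where $e_1,\dots,e_n$ are the unit vectors of $\mathbb R^n$. They represent activities that assemble one good from two, or take it apart again. We call $G\subseteq J$ *feasible* if (L) is solvable.

Robinson [18] proved that a linear program is stable under small changes in its data exactly when its primal and dual constraints are regular. He observed that instability may be an artifact of the formulation, and asked whether a singular problem can be regularized by rewriting it. Under suitable hypotheses he showed that it can. However, regularity guarantees only that *some* positive error is harmless, and computation requires that this error exceed the roundoff. We ask how large it can be made by rewriting.

For a single instance the question is empty, since one may solve the instance and write down the answer. We therefore ask for one formulation that serves for every $G$. A *reformulation of size $s$* is a system

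$$\langle B_i,Y\rangle=b_i\quad(1\le i\le s),\qquad Y\succeq0,\qquad Y_{jj}=0\quad(j\in J\setminus G)\tag{R}$$

that is solvable exactly when $G$ is feasible. The matrices are symmetric of order $s$, their index set contains $J$, and the data are arbitrary real numbers independent of $G$. Every linear or semidefinite extended formulation of $\{y\ge0:Ay=e_1\}$ gives a reformulation, but we do not require this polyhedron to be reproduced, even approximately.

We say that (R) *tolerates* $\varepsilon$ if, for all feasible $G$ and all symmetric $B_i'$ and vectors $b'$ satisfying the entrywise bounds

$$|B_i'-B_i|\le\varepsilon|B_i|,\qquad |b'-b|\le\varepsilon|b|,$$

the perturbed systems have solutions in a common bounded set. These are the errors made in rounding the data to floating point numbers. For linear reformulations our results hold without the boundedness proviso.

The form (R) is no real restriction. Inequalities, free variables and second-order cones are represented by slack variables, off-diagonal entries of $2\times2$ blocks, and arrow matrices. Errors in the new coefficients amount to rescaling rows and columns of the old data. The conversion thus costs a constant factor in tolerance and a polynomial increase in size.

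Our main result, Theorem 1, is that for large $n$ no reformulation of size at most $2^{n^{1/30}}$ tolerates $2^{-n^{1/30}}$. It differs from earlier work in two ways.

First, the distance to ill-posedness of Renegar [17], and its structured version [13], measure a *given* formulation. We bound all small formulations at once.

Second, lower bounds for extended formulations [22, 7, 8, 12, 23] and for monotone circuits built from linear programs [20] (a model originating in [11]) concern problems that have no small description. Here (L) is its own small description. The closest result is that of Göös, Kamath, Robere and Sokolov [5], who showed that monotone Boolean circuits need exponential size to recognize inconsistent sets of three-variable linear equations. Such a circuit is a very special reformulation. One writes $y_g\le y_a+y_b$ for an OR gate, $y_g\le y_a$ and $y_g\le y_b$ for an AND gate, and $y_g\ge1$ for the output; the result tolerates every $\varepsilon<1$. We allow arbitrary semidefinite systems and exponentially small $\varepsilon$. We know of no published bound of this kind.

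The variables of (R) may range over arbitrarily many orders of magnitude. Every approximation in the proof must therefore have a small *relative* error in each constraint separately, and this is the main difficulty.

Several ingredients are borrowed. Replacing each variable by many copies is the device of Raz and McKenzie [15]. The functional on flows in Lemma 1 is that of Grigoriev [6] and Schoenebeck [19]. The weights in Lemma 2 resemble Tyler's [21], and the entropy argument in Lemma 3 is Nayak's [10]. Approximation by local functions and their squares follows the strategy of [7, 8].

## 1. Principal Results

Five lemmas precede the theorem. Let $n$ be large, and put

$$w=\lfloor n^{1/27}\rfloor,\quad d=\lceil w\ln^2w\rceil,\quad W=6w+d,\quad \nu=20W,\quad m=W^{22},\quad\delta=4^{-d}.$$

Let $\Sigma=\{-5\nu,\dots,5\nu\}$ and $q=|\Sigma|$. A *partial assignment* $\zeta$ gives values in $\Sigma$ to $|\zeta|$ variables. A quantity indexed by $\zeta\cup\zeta'$ is zero if $\zeta$ and $\zeta'$ conflict. Matrices carry the Frobenius norm.

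The first lemma gives an inconsistent system that looks consistent, up to relative error $\delta$, to local tests.

**Lemma 1.** *There are a set $V$ of $N=O(W^4)$ variables and a system $\mathcal S$ of equations $z_a+z_b=z_c$, each term being a variable or the constant $1$, with no real solution. There are also numbers $p(\zeta)\ge0$ for $|\zeta|\le2W$, and Euclidean vectors $\varphi_\zeta$ for $|\zeta|\le W$, such that*

$$p(\emptyset)=1,\qquad p(\zeta)=0\ \text{ if $\zeta$ violates an equation of }\mathcal S,\tag1$$

$$\Big|\sum_{z\in\Sigma}p(\zeta\cup\{v\mapsto z\})-p(\zeta)\Big|\le\delta p(\zeta)\qquad(|\zeta|<2W,\ v\in V),\tag2$$

$$|\langle\varphi_\zeta,\varphi_{\zeta'}\rangle-p(\zeta\cup\zeta')|\le\delta\sqrt{p(\zeta)p(\zeta')}.\tag3$$

**Proof.** *The system.* Let $k=2d+\lceil W\log_2(2\nu^4+1)\rceil$. Take $\nu$ vertices $i$, with $2\nu$ tokens $t$ at each, and $\nu^2$ slots $\sigma$. Put $\kappa_{1,0}=1$ and $\kappa_{i,0}=0$ for $i>1$. Consider the four groups of equations

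$$2\kappa_{i,l+1}=\kappa_{i,l}+\sum_{j\ne i}(\beta_{ijl}-\beta_{jil})\quad(0\le l<k),\qquad \sum_{t\text{ at }i}U_t=\nu+\kappa_{i,k},$$

$$\sum_\sigma X_{t\sigma}=U_t,\qquad\qquad\sum_tX_{t\sigma}=1.$$

The first group gives $\sum_i\kappa_{i,k}=2^{-k}$. The others then give $\nu^2+2^{-k}=\nu^2$, so there is no real solution. To obtain $\mathcal S$, add a variable $z_0$ with $z_0+z_0=z_0$, and break each equation into three-term equations by running sums that start and end at $z_0$. There are $O(k\nu^2+\nu^4)=O(W^4)$ variables.

*States.* A *flow* $\theta$ places an integer $\theta_{ij}\in[0,2^k)$ on each arc of the complete digraph on the vertices. Let $\beta_{ijl}$ be the binary digits of $\theta_{ij}$, and determine $\kappa$ from the first group. Call $i$ *balanced* if

$$\kappa_{i,0}+\sum_j(\theta_{ij}-\theta_{ji})\equiv0\pmod{2^k}.$$

In that case all $\kappa_{i,l}$ are integers of modulus less than $\nu$. The $r$th token $t$ at $i$ is *present* ($U_t=1$) if $r\le\nu+\kappa_{i,k}$, and is absent ($U_t=0$) otherwise.

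A *state* is a flow together with a partial matching $X$ of present tokens to slots. It gives a value to every variable. We assign each variable an owner:

- Vertex $i$ owns $\beta_{ijl}$, $\kappa_{i,l}$, the $U_t$ at $i$, and the running sums of its equations in the first two groups. Vertex 1 also owns $z_0$.
- Token $t$ owns the $X_{t\sigma}$ and the running sums of its equation.
- Slot $\sigma$ owns the running sums of its equation.

A variable is *defined* in a state if its owner is a balanced vertex, an absent or matched token, or a filled slot. Defined values lie in $\Sigma$ and violate no equation of $\mathcal S$.

*A functional on flows.* Call a function of $\theta$ *$r$-local* if it depends only on the arcs meeting some $r$ vertices. Define a linear functional $\mathbb E_0$ on the characters $\chi_\lambda(\theta)=\exp(2\pi\mathrm i\langle\lambda,\theta\rangle/2^k)$ as follows. Suppose that $\lambda_{ij}=\psi_i-\psi_j$ for a potential $\psi\in(\mathbb Z/2^k)^\nu$ with fewer than $\nu/2$ nonzero entries. Then $\psi$ is unique, and we put $\mathbb E_0\chi_\lambda=\exp(-2\pi\mathrm i\psi_1/2^k)$. Otherwise we put $\mathbb E_0\chi_\lambda=0$.

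If $\lambda$ is supported on the arcs meeting a set $I$, any potential for $\lambda$ is constant off $I$. Hence, for $|I|<\nu/2$, the functional agrees on functions of these arcs with the average over flows balanced throughout $I$.

The functional is positive semidefinite on the span of the $2W$-local functions. To see this, group the $2W$-local characters into classes modulo potential differences. Within a class, each $\lambda$ differs from a fixed representative by the differences of a potential $\psi^\lambda$ with at most $4W$ nonzero entries. Since $8W<\nu/2$,

$$\mathbb E_0[\chi_\lambda\bar\chi_{\lambda'}]=\exp\big(-2\pi\mathrm i(\psi^\lambda_1-\psi_1^{\lambda'})/2^k\big).$$

This is a positive semidefinite block of rank one, and different classes are orthogonal.

Write $|U|=\sum_tU_t$. Every flow satisfies $\sum_i\kappa_{i,k}=2^{-k}$, and the second group of equations holds at balanced vertices. Therefore

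$$\mathbb E_0[g\,|U|]=(\nu^2+2^{-k})\,\mathbb E_0g\qquad\text{for $3W$-local }g.\tag4$$

*The numbers $p$.* For a partial matching $P$, let $X^P$ and $U^P$ be the products over its pairs and over its tokens. Every function on states is uniquely of the form $\sum_Pg_P(\theta)X^P$ with $g_P=g_PU^P$. Give it the value $\sum_P\mathbb E_0g_P/(\nu^2)_{|P|}$, where $(\cdot)_r$ is the falling factorial. Let $p(\zeta)$ be the value of the indicator that the variables of $\zeta$ are defined and agree with $\zeta$.

For a single variable, this indicator is either a 1-local indicator or a sum of terms of the forms $1-U_t$ and $U_tX_{t\sigma}$. Multiplying out shows that the coefficients $g_{\zeta,P}$ of the indicator of $\zeta$ are $|\zeta|$-local, take nonnegative integer values, and vanish for $|P|>|\zeta|$. Evaluation at $X=P$ shows that they are at most 1. This proves $p\ge0$ and (1).

For (2), multiply a term $g_{\zeta,P}X^P$ by the indicator that $v$ is defined. Its value is unchanged if the owner of $v$ is a vertex or occurs in $P$. It is also unchanged for a token outside $P$, since that token has $\nu^2-|P|$ free slots. For a slot outside $P$, (4) shows that the value is multiplied by $1+2^{-k}/(\nu^2-|P|)$. This proves (2).

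*The vectors.* Consider matchings with at most $W$ pairs. Let $M(P,P')=1/(\nu^2)_{|P\cup P'|}$ if $P\cup P'$ is a matching, and $0$ otherwise. Restricted to matchings within a fixed set of $\nu^2$ tokens, $M$ is the moment matrix of a random bijection. It therefore has a positive semidefinite square root $R$. By uniqueness of the square root, $R(P,Q)$ is invariant under permutations of the tokens and does not depend on the fixed set containing them.

Let $\Psi_P(\theta)$ be the vector with coordinates $R(P,Q)U^PU^Q$, indexed by $Q$. Suppose $P$ and $P'$ together use $a$ tokens. Grouping the matchings $Q$ by their sets of other tokens gives

$$\langle\Psi_P,\Psi_{P'}\rangle=U^PU^{P'}\Phi(|U|),\qquad \Phi(\xi)=\sum_{j\le W}r_j\binom{\xi-a}{j}.$$

Here $r_j$ is the sum of $R(P,Q)R(P',Q)$ over those $Q$ whose other tokens form a given $j$-set. We have $\Phi(\nu^2)=M(P,P')$. By the Cauchy–Schwarz inequality,

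$$\sum_j|r_j|\binom{\nu^2-a}j\le\sqrt{M(P,P)M(P',P')}.$$

Replacing $\nu^2$ by $\nu^2+2^{-k}$ multiplies each binomial coefficient by a factor in $[1,1+2^{-k}]$.

Let $\varphi_\zeta=\sum_Pg_{\zeta,P}\Psi_P$, with the inner product $\mathbb E_0\langle\cdot,\cdot\rangle$, taken modulo null vectors. Repeated use of (4) replaces $\Phi(|U|)$ by $\Phi(\nu^2+2^{-k})$. Thus the left side of (3) is at most

$$2^{-k}\sum_{P,P'}\mathbb E_0[g_{\zeta,P}\,g_{\zeta',P'}]\sqrt{M(P,P)M(P',P')}\le2^{-k}(2\nu^4+1)^W\sqrt{p(\zeta)p(\zeta')},$$

again by the Cauchy–Schwarz inequality. The choice of $k$ gives (3). ∎

The next two lemmas smooth a matrix-valued function without any assumption on its scale. The symbol $\mathbb E$ denotes the uniform average.

**Lemma 2.** *Let $\Gamma(h)\succeq0$ be matrices of order $D$ indexed by a finite set, and let $t>D$. There are weights $\omega(h)\in[0,1]$ with $\mathbb E\omega\ge1-D/t$ and $\omega(h)\Gamma(h)\preceq t\,\mathbb E[\omega\Gamma]$ for all $h$.*

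**Proof.** For $\alpha>0$, Brouwer's theorem gives weights satisfying

$$\omega(h)=\frac1{1+\operatorname{tr}\Gamma(h)M^{-1}},\qquad M=t\,\mathbb E[\omega\Gamma]+\alpha I.$$

Then $\operatorname{tr}(\omega\Gamma M^{-1})=1-\omega\le1$, so $\omega\Gamma\preceq M$. Averaging the same identity gives $1-\mathbb E\omega\le D/t$. Let $\alpha\to0$ along a subsequence on which $\omega$ converges. ∎

**Lemma 3.** *Let $\Gamma(h)\succeq0$ have order $D$, for $h\in\Sigma^m$. There are weights $\omega\ge0$ with $\mathbb E\omega=1$, and matrices $F_*$ and $F_{a,z}$ ($a\in[m]$, $z\in\Sigma$), such that*

$$F_*^TF_*=\mathbb E[\omega\Gamma],\qquad F_{a,z}^TF_{a,z}=\mathbb E[\omega\Gamma\mid h(a)=z],$$

$$\sum_{a,z}(F_{a,z}-F_*)^T(F_{a,z}-F_*)\preceq q\ln(2D)\,F_*^TF_*.\tag5$$

**Proof.** Take $\omega$ from Lemma 2 with $t=2D$, and normalize it. We may assume $\mathbb E[\omega\Gamma]\ne0$. The joint Gram matrices of families satisfying the two equalities form a compact convex set, and (5) is linear in the Gram matrix. By the minimax theorem, it suffices to satisfy the trace of (5) against any one given $H\succ0$.

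Scale $H$ so that $\rho_h=H^{1/2}\omega(h)\Gamma(h)H^{1/2}$ has an average $\rho_*$ of trace 1. Let $\rho_{a,z}$ be the conditional averages, and write $\mathsf D(\rho\|\sigma)=\operatorname{tr}\rho(\ln\rho-\ln\sigma)$. Then

$$\sum_a\mathsf D\Big(\bigoplus_z\frac{\rho_{a,z}}q\,\Big\|\,\bigoplus_z\frac{\rho_*}q\Big)\le\mathsf D\Big(\bigoplus_h\frac{\rho_h}{q^m}\,\Big\|\,\bigoplus_h\frac{\rho_*}{q^m}\Big)\le\ln(2D).$$

The first inequality says that the conditional von Neumann entropy of $h$ is at most the sum of those of its coordinates, which follows from strong subadditivity [9]. The second follows from $\rho_h\preceq2D\rho_*$ and the operator monotonicity of the logarithm.

For positive semidefinite matrices of trace 1, one has $\mathsf D(\rho\|\sigma)\ge\|\sqrt\rho-\sqrt\sigma\|^2$; see [3]. Hence $F_*=\sqrt{\rho_*}\,H^{-1/2}$ and $F_{a,z}=\sqrt{\rho_{a,z}}\,H^{-1/2}$ satisfy the required trace inequality. ∎

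A *table* $h$ consists of an element $h_v\in\Sigma^m$ for each $v\in V$. A *selection* $x\in[m]^V$ reads from it the assignment $h[x]:v\mapsto h_v(x_v)$.

Let $f$ map partial assignments into a Euclidean space. For $\zeta,\xi$ with disjoint domains, define $c_f(\zeta,\xi)$ by Möbius inversion from

$$f(\zeta\cup\xi)=\sum_{\xi'\subseteq\xi}c_f(\zeta,\xi').$$

For $\zeta\subseteq\zeta'$ we then have

$$c_f(\zeta',\xi)=\sum_{\xi_0\subseteq\zeta'\setminus\zeta}c_f(\zeta,\xi_0\cup\xi).\tag6$$

A *tree* is a decision tree that queries variables and branches on their $q$ values. We identify it with the set of partial assignments at its leaves. We say that $f$ is *$\alpha$-smooth* on a tree if, at each leaf $\zeta$,

$$\sum_{\xi\ne\emptyset}2^{|\xi|}\|c_f(\zeta,\xi)\|\le\alpha\|f(\zeta)\|.$$

**Lemma 4.** *For each table $h$ let $Z(h)\succeq0$ have order $D\le2^w$. Let $C_1,\dots,C_r$, with $r\le2^w$, be matrices with $D$ rows. There are a selection $x$, weights $\omega\ge0$ with $\mathbb E\omega=1$, and matrices $F(\zeta)$ with*

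$$F(\zeta)^TF(\zeta)=\mathbb E[\omega Z\mid h[x]\supseteq\zeta],\tag7$$

*such that each $FC_i$ is $\frac1{40}$-smooth on a tree of depth at most $w$. The tree of $FC_1$ has depth zero.*

**Proof.** Number the variables $1,\dots,N$. Put $\Pi=\{*\}\cup([m]\times\Sigma)$ and $\Lambda=q\ln(2D|\Pi|^N)=O(W^5\ln W)$. Start with $F^0(h)=Z(h)^{1/2}$.

Given the matrices $F^{v-1}(\pi_{<v};h_{\ge v})$, place them side by side over all $\pi_{<v}\in\Pi^{v-1}$. For each fixed $h_{>v}$, apply Lemma 3 to the Gram matrix of this array, as a function of $h_v$. We obtain weights $\omega_v(h_{\ge v})$ of mean 1 in $h_v$, and one new array for each $\pi_v\in\Pi$. The blocks of the new arrays are the matrices $F^v(\pi_{\le v};h_{>v})$.

Let $\omega=\prod_v\omega_v$, so that $\mathbb E\omega=1$. Then $F^N(\pi)^TF^N(\pi)$ is the average of $\omega Z$ over the tables that have $h_v(a)=z$ whenever $\pi_v=(a,z)$.

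Suppose $\pi$ equals $*$ on a set $K$, and let $\pi'\in([m]\times\Sigma)^K$. Let $\Delta(\pi,\pi')$ be the mixed difference of $F^N$ obtained by taking, for each $v\in K$, the value at $\pi'_v$ minus the value at $*$. We claim that

$$\sum_{\pi'}\Delta(\pi,\pi')^T\Delta(\pi,\pi')\preceq\Lambda^{|K|}F^N(\pi)^TF^N(\pi).\tag8$$

The corresponding statement for $F^v$ follows by induction on $v$, because the conclusions of Lemma 3 pass to every fixed linear combination of blocks. If $v\notin K$, both sides are averages of their predecessors with the same nonnegative weights. If $v\in K$, (5) bounds the left side by $\Lambda$ times the $\omega_v$-average of its predecessor. This proves (8).

Choose $x$ uniformly. Let $F(\zeta)=F^N(\pi)$, where $\pi_v=(x_v,\zeta_v)$ on the domain of $\zeta$ and $\pi_v=*$ elsewhere. Then (7) holds. Put $\rho=1/(100Nq)$. For large $n$ we have $m\ge q\Lambda/\rho^3$.

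Fix $f=FC_i$. Call $\xi\ne\emptyset$ *heavy at* $\zeta$ if $\|c_f(\zeta,\xi)\|>\rho^{|\xi|}\|f(\zeta)\|$. This event depends only on the coordinates of $x$ in the two domains. Given those in the domain of $\zeta$, it has probability at most $(\rho/q)^{|\xi|}$, by (8) and Markov's inequality.

Grow a tree by querying the domain of a heavy $\xi$ for as long as one exists. Since

$$\sum_{K\ne\emptyset}(2q\rho)^{|K|}=(1+2q\rho)^N-1<\tfrac1{40},$$

$f$ is $\frac1{40}$-smooth on this tree. A branch of length at least $w$ gives disjoint nonempty sets $K_1,K_2,\dots$ of total size at least $w$, each with a heavy assignment and an answer. The probability that such a sequence exists is at most

$$2^{-w}\sum_{l\ge1}\Big(\sum_{K\ne\emptyset}(2q\rho)^{|K|}\Big)^l<\frac{2^{-w}}{39}.$$

The probability that $FC_1$ has a heavy $\xi$ at the root is less than $1/40$. Some $x$ therefore meets all the requirements. ∎

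The last lemma converts a family of matrices, one for each table, into a single matrix that behaves as if $h[x]$ satisfied all of $\mathcal S$.

**Lemma 5.** *For each table $h$ let $Z(h)\succeq0$ have order $D$, with $Z_{11}(h)>0$. Suppose that all $Z(h)$ satisfy $r$ given relations of the form*

$$\sum_a\beta_aZ_{aa}+\beta Z_{bc}=0,$$

*where $D+r\le2^w$. Put $\eta=2^{-d/2}$. There are a selection $x$ and a matrix $\hat Z\succeq0$, with $\hat Z_{11}>0$, such that:*

*(a) For each relation,*
$$\Big|\sum_a\beta_a\hat Z_{aa}+\beta\hat Z_{bc}\Big|\le\eta\Big(\sum_a|\beta_a|\hat Z_{aa}+|\beta|\sqrt{\hat Z_{bb}\hat Z_{cc}}\Big).$$

*(b) If there is an equation of $\mathcal S$ such that $Z_{aa}(h)=0$ whenever $h[x]$ satisfies it, then $\hat Z_{aa}=0$.*

**Proof.** Write $\iota$ for any quantity bounded by $2^{-d}q^{Cw}$ with $C$ an absolute constant. For large $n$, such a quantity is less than $\eta$.

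By (2) and (3), $\zeta\subseteq\xi$ implies $p(\xi)\le2p(\zeta)$ and $\|\varphi_\xi\|^2\le2p(\zeta)$, whenever these are defined. If $\mathcal T$ is a tree of depth at most $3w$ and $|\xi|\le3w+d$, then

$$\Big\|\varphi_\xi-\sum_{\zeta\in\mathcal T}\varphi_{\xi\cup\zeta}\Big\|\le\iota\sqrt{p(\xi)}.\tag9$$

Indeed, distinct leaves conflict, so by (3) the square of the left side is $p(\xi)-\sum_\zeta p(\xi\cup\zeta)+O(\delta q^{6w})p(\xi)$. By (2), the difference of the first two terms is $O(w\delta)p(\xi)$.

Call $f$ *tame* if it is $\frac1{20}$-smooth on a specified tree $\mathcal T$ of depth at most $3w$. Define

$$[f]_\zeta=\sum_{|\xi|\le d}c_f(\zeta,\xi)\otimes\varphi_{\zeta\cup\xi},\qquad\hat f=\sum_{\zeta\in\mathcal T}[f]_\zeta,\qquad\mu(f)=\sum_{\zeta\in\mathcal T}p(\zeta)\|f(\zeta)\|^2.$$

We need three facts about tame functions.

(i) *We have $\mu(f)/2\le\|\hat f\|^2\le2\mu(f)$.* By smoothness, $\|[f]_\zeta\|$ is within 5 percent of $\sqrt{p(\zeta)}\|f(\zeta)\|$. By (3), pairs of distinct leaves contribute at most $\iota\mu(f)$.

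(ii) *If $S$ is a symmetric contraction and $\langle f,Sf\rangle$ vanishes identically, then $|\langle\hat f,(S\otimes I)\hat f\rangle|\le\iota\|\hat f\|^2$.* Up to $\iota\mu(f)$, this inner product equals

$$\sum_{\zeta\in\mathcal T}\ \sum_{|\xi|,|\xi'|\le d}\langle c_f(\zeta,\xi),Sc_f(\zeta,\xi')\rangle\,p(\zeta\cup\xi\cup\xi').$$

By Möbius inversion of $\langle f,Sf\rangle=0$, the terms with a given union $\xi\cup\xi'$ of size at most $d$ cancel. The remaining nonzero terms have $|\xi|+|\xi'|>d$. By smoothness they total $O(2^{-d})\mu(f)$.

(iii) *If $L$ is a linear contraction and $f'=Lf$ is tame on a tree $\mathcal T'$, then $\|\hat f'-(L\otimes I)\hat f\|\le\iota\|\hat f\|$.* We have $(L\otimes I)\hat f=\sum_{\zeta\in\mathcal T}[f']_\zeta$. In this sum, use (9) to replace $\varphi_{\zeta\cup\xi}$ by $\sum_{\zeta'\in\mathcal T'}\varphi_{\zeta\cup\zeta'\cup\xi}$. By (6), the result differs from

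$$\sum_{\zeta\in\mathcal T,\ \zeta'\in\mathcal T'}[f']_{\zeta\cup\zeta'}\tag{10}$$

only by terms $Lc_f(\zeta,\xi)\otimes\varphi_{\zeta\cup\zeta'\cup\xi}$ with $|\xi|>d$ and $|\xi\setminus\zeta'|\le d$. Both errors are at most $\iota\sqrt{\mu(f)}$. Exchanging the trees shows that $\hat f'$ is within $\iota\sqrt{\mu(f')}$ of (10). By (i), the distance in question is at most $\iota(\|\hat f\|+\|\hat f'\|)$. This implies $\|\hat f'\|\le2\|\hat f\|$, and (iii) follows.

Now apply Lemma 4 so that the following functions are smooth: each column $f_a$ of $F$, starting with $f_1$, and the matrix $F\operatorname{diag}(\sqrt{|\beta_a|})$ for each relation. Put $\hat Z_{ab}=\langle\hat f_a,\hat f_b\rangle$. Then $\hat Z\succeq0$. Also $\hat Z_{11}>0$, because $\mu(f_1)=\mathbb E[\omega Z_{11}]>0$.

To prove (a), fix a relation and a number $\lambda>0$, and let

$$f=\Big(\big(\sqrt{|\beta_a|}\,f_a\big)_a,\ \lambda\sqrt{|\beta|}\,f_b,\ \lambda^{-1}\sqrt{|\beta|}\,f_c\Big).$$

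By (6), $f$ is tame on the common refinement of the three trees involved, since $\frac1{40}\cdot\frac{80}{79}\sqrt3<\frac1{20}$. By (7), the relation reads $\langle f,Sf\rangle=0$ for a symmetric contraction $S$.

Let $f^\circ$ be given by the same formula as $f$, with each $f_a$ replaced by $\hat f_a$. Applying (iii) to the $D+2$ coordinate projections gives $\|f^\circ-\hat f\|\le\iota\|\hat f\|$. With (ii), this yields

$$\Big|\sum_a\beta_a\hat Z_{aa}+\beta\hat Z_{bc}\Big|\le\iota\Big(\sum_a|\beta_a|\hat Z_{aa}+|\beta|\big(\lambda^2\hat Z_{bb}+\lambda^{-2}\hat Z_{cc}\big)\Big).$$

The infimum over $\lambda$ gives (a).

For (b), let $\zeta$ be a leaf of the tree of $f_a$ with $p(\zeta)>0$. By (2), it has an extension $\xi$ with $p(\xi)>0$ that assigns all variables of the equation. By (1) and (7), $f_a(\xi)=0$. Smoothness then forces $f_a(\zeta)=0$. Hence $\mu(f_a)=0$, and (i) finishes the proof. ∎

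We come to the main result.

**Theorem 1.** *For all sufficiently large $n$, no reformulation of (L) of size $s\le2^{n^{1/30}}$ tolerates $\varepsilon=2^{-n^{1/30}}$. For linear reformulations, this holds even if the perturbed solutions are not required to be bounded.*

**Proof.** Suppose that (R) tolerates $\varepsilon$, with solutions of trace at most $R/4$. Since $Nm+1=O(W^{26})\le n$, we may identify the pairs $(v,a)\in V\times[m]$ with distinct goods other than good 1.

Given a selection $x$, associate the good $(v,x_v)$ with the variable $v$, and good 1 with the constant 1. Each equation of $\mathcal S$ then gives two opposite activities. Let $G_x$ consist of all these activities. Since $\mathcal S$ is inconsistent, $e_1$ lies in their span, and so $G_x$ is feasible.

Given a table $h$, give good 1 the price 1, good $(v,a)$ the price $h_v(a)$, and any other good the price 0. Let $H_h$ be the set of activities with zero profit. It is infeasible, because $e_1$ has positive value. If $h[x]$ satisfies an equation of $\mathcal S$, the two corresponding activities of $G_x$ belong to $H_h$.

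*Certificates.* For $G=H_h$, the equations of (R) have no solution in the compact convex set $\{Y\succeq0:\operatorname{tr}Y\le R\}$. Strict separation gives vectors $u$ and $\gamma$, with $\gamma$ supported on $J\setminus H_h$, such that

$$\Big\langle\sum_iu_iB_i-\operatorname{diag}\gamma,\ Y\Big\rangle<\langle u,b\rangle$$

on that set. We may replace $\gamma$ by $|\gamma|$. Let $\tau$ be the positive part of the largest eigenvalue of the matrix on the left. Then

$$S=\tau I+\operatorname{diag}\gamma-\sum_i(u_i^+-u_i^-)B_i\succeq0,\qquad g=\langle u^+-u^-,b\rangle-R\tau>0.\tag{11}$$

Make $2s+1$ copies of $(g,\tau,\gamma,u^+,u^-,S)$, indexed by $l=0,\pm1,\dots,\pm s$. Copy 0 is unchanged, and copy $\pm i$ is multiplied by the indicator of $\pm u_i>0$. Put all copies in one block diagonal matrix $Z(h)$, with the $g$ of copy 0 first. The entry $u_i^\pm$ of copy $\pm i$ is at least the same entry of any other copy. Append these differences as further diagonal entries.

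Apply Lemma 5 to the entries of the two equations (11), in each copy, and to the definitions of the differences. The order of $Z$ and the number of relations are $O(s^3)$, so their sum is less than $2^w$. We obtain a selection $x$ and new copies, in which $\gamma$ vanishes on $G_x$ by (b).

*Avoiding cancellation.* Among the new entries, let $t_i$ be the larger of $u_i^+$ in copy $i$ and $u_i^-$ in copy $-i$. By (a), all copies of $u_i^\pm$ are at most $2t_i$. By (b), $u_i^\mp$ vanishes in copy $\pm i$.

Add the copies with independent coefficients uniform on $[1,2]$, and denote the sums by bars. For $\bar u_i=\bar u_i^+-\bar u_i^-$, the probability that $|\bar u_i|<t_i/(4s)$ is at most $1/(2s)$. We can therefore fix the coefficients so that, for every $i$,

$$\bar u_i^++\bar u_i^-\le8(2s+1)t_i\le96s^2|\bar u_i|.$$

*The perturbation.* Put $\Omega=\sum_i|\bar u_i||B_i|$ and $\Delta=\bar\tau I+\operatorname{diag}\bar\gamma$. By (a) and the Cauchy–Schwarz inequality,

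$$\sum_i\bar u_iB_i=\Delta-\bar S+E,\qquad|E_{ab}|\le\eta\Big(96s^2\Omega_{ab}+\Delta_{ab}+\sqrt{\bar S_{aa}\bar S_{bb}}\Big).$$

In particular $\bar S_{aa}\le2(\Delta_{aa}+\Omega_{aa})$. Split $E$ into symmetric matrices $E_1+E_2$, with $E_1$ bounded entrywise by the first term of this estimate and $E_2$ by the other two. Then

$$E_2\preceq\eta\Delta+s\eta\operatorname{diag}(\bar S_{aa})\preceq\Delta+2s\eta\operatorname{diag}(\Omega_{aa}).$$

Let $E_3=E_1+2s\eta\operatorname{diag}(\Omega_{aa})$, so that $|E_3|\le98s^2\eta\,\Omega$. Reading $0/0$ as $0$, define

$$(B_i')_{ab}=(B_i)_{ab}-\operatorname{sgn}(\bar u_i)\,|(B_i)_{ab}|\,\frac{(E_3)_{ab}}{\Omega_{ab}},\qquad b_i'=b_i+96s^2\eta\operatorname{sgn}(\bar u_i)\,|b_i|.$$

The relative errors are at most $98s^2\eta<\varepsilon$. Since $\bar S\succeq0$, and by (a) for the second equation of (11),

$$\sum_i\bar u_iB_i'\preceq2\Delta,\qquad\langle\bar u,b'\rangle\ge(1-\eta)(\bar g+R\bar\tau)>R\bar\tau/2.$$

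Let $Y$ solve the perturbed system for $G_x$, with $\operatorname{tr}Y\le R/4$. As $\bar\gamma_jY_{jj}=0$ for every $j$,

$$\langle\bar u,b'\rangle\le2\langle\Delta,Y\rangle=2\bar\tau\operatorname{tr}Y\le R\bar\tau/2,$$

a contradiction.

For a linear reformulation, the Farkas lemma gives (11) with $\tau=0$. Then $\bar\tau=0$, and no bound on $Y$ is used. ∎

Two examples show that neither restriction in the theorem can be dropped. First, introduce a variable $t_G\ge0$ for each minimal feasible set $G$, and require

$$\sum_Gt_G\ge1,\qquad y_j\ge\sum_{G\ni j}t_G.$$

Minimal feasible sets have at most $n$ elements. This reformulation therefore has size $2^{O(n\log n)}$, and it tolerates $1/2$.

Second, replace the equations of (L) by $|Ay-e_1|\le3^{-n}/n$, componentwise. If $G$ is infeasible, the squared distance from $e_1$ to the cone of $G$ is a ratio of integer Gram determinants, and is at least $9^{-n}$. If $G$ is feasible, a basic solution has entries at most $3^n$. This is thus a reformulation of size $O(n^3)$, and for large $n$ it tolerates $10^{-n}$.

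## 2. Tolerance for the Assignment Model

The data of a model may be uncertain by a fixed percentage. We show that errors of this order defeat small inequality formulations even of the assignment problem.

Let $J$ now be the edge set of $K_{n,n}$, with $n\ge2$, and call $G\subseteq J$ feasible if it contains a perfect matching. We consider reformulations in the activity-analysis form of [18],

$$By\ge b,\qquad y\ge0,\qquad y_j=0\quad(j\in J\setminus G),\tag{12}$$

with at most $s$ rows and $s$ columns. For example, one may require an $n\times n$ array to have row sums at least 1 and column sums at most $1+1/n$. This is a reformulation by Hall's theorem, and it tolerates $1/(8n)$.

Put $w=\lceil\log_2(4s)\rceil$ and $\rho=2\mathrm e/n$. A *piece with core $F$* is a function $\beta\ge0$ on perfect matchings $x$, supported on those containing $F$, such that

$$\sum_{x\supseteq K}\beta(x)\le\rho^{|K|}\sum_x\beta(x)$$

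for all edge sets $K$ disjoint from $F$. We require $|F|\le w$. This is the spread condition familiar from the sunflower problem [1].

**Lemma 6.** *Given at most $2^w$ nonnegative functions $\beta_k$ on perfect matchings, there is a nonzero $\omega\ge0$ such that every $\omega\beta_k$ is a sum of pieces.*

**Proof.** Every set $\mathcal X$ of perfect matchings of density at least $2^{-w}$ supports a nonzero piece. Indeed, choose $F$ to maximize $\rho^{-|F|}\Pr[x\in\mathcal X,\ x\supseteq F]$. The maximum is at least $2^{-w}$. It is at most $2^{-|F|}$, because $(n-|F|)!/n!\le(\mathrm e/n)^{|F|}$. Thus $|F|\le w$, and by maximality the indicator of $\{x\in\mathcal X:x\supseteq F\}$ is a piece.

Sums of pieces form a polyhedral cone. If no $\omega$ in the unit simplex had the stated property, separation would give functions $g_k$ in the dual cone with $\sum_k\beta_k(x)g_k(x)<0$ for all $x$. One of the sets $\{g_k<0\}$ would have density at least $2^{-w}$. It would then support a nonzero piece, contradicting the membership of $g_k$ in the dual cone. ∎

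**Theorem 2.** *There is an absolute constant $C$ such that, if a reformulation (12) of the assignment problem tolerates $\varepsilon\le1$, then*

$$\varepsilon\le C\,(\ln s)^{3/2}\,\frac{\ln n}{\sqrt n}.$$

*In particular, a fixed $\varepsilon>0$ requires $s\ge2^{n^{1/3-o(1)}}$.*

**Proof.** Put $t=2^{w+2}s(n^2+1)^w$, $L=\log_2t$ and $\eta=4L\sqrt{w\rho}$. It suffices to show that $\varepsilon\le4\eta$. We may assume $\eta<1/4$, so that $w<n$ and $\rho<1$.

*Plans.* Let $M=[-b,B]=M^+-M^-$, with its first column numbered 0. Reduce the positive entries by the factor $1-\varepsilon$. For each perfect matching $x$, take a solution $y(x)$ of the perturbed system for $G=x$, with $y_0=1$. After appending a disposal column $-e_i$ for each row, we may assume

$$M^-y(x)=(1-\varepsilon)\sigma(x),\qquad\text{where }\sigma(x)=M^+y(x).$$

By Lemma 6 we may rescale the plans, not all by zero, so that every $y_j$ and every $\sigma_i$ is a sum of pieces. Given $x$, choose a piece of $y_j$ with probability proportional to its value at $x$, and call its core $F_j$. Choose a core $F^i$ from $\sigma_i$ in the same way, independently. Take the empty core where the function vanishes. If $j$ is an edge, $y_j$ is supported on matchings containing $j$. Since $\rho<1$, each of its nonzero pieces then has $j$ in its core.

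*Prices.* Following Razborov [16], let $h$ be a $\pm1$ coloring of the vertices. Let $\chi_j(h)$ be the product of the colors at the ends of edge $j$. If the product of all colors is $-1$, the edges with $\chi_j=1$ contain no perfect matching. The Farkas lemma then gives $u(h)\ge0$ with $(uM)_0<0$, and with $(uM)_j\le0$ unless $j$ is an edge having $\chi_j=-1$. For the other colorings put $u(h)=0$.

For a partial matching $F$, let $\mathcal A_F$ be the event that $\chi_j=1$ for all $j\in F$. Apply Lemma 2 to the diagonal matrix with entries $u_i\mathbf 1_{\mathcal A_F}$, $|F|\le w$, and replace $u$ by $\omega u$. Writing $\bar u(F)=\mathbb E[u\mid\mathcal A_F]$, we have, for $|F|\le w$,

$$u_i\le t\,\bar u_i(F)\quad\text{on }\mathcal A_F.$$

Moreover $(\bar u(F)M)_j\le0$ unless $j$ is an edge outside $F$. For $j=0$ the inequality is strict. Indeed, the colorings in $\mathcal A_F$ with product $-1$ have probability at least $2^{-w-1}$, while $\mathbb E\omega\ge1-2^{-w-2}$.

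*Enlarging a core.* Let $x$ be drawn from a piece with core $F$. Let $F'$ be any random set with $F\subseteq F'\subseteq x$ and $|F'\setminus F|\le w$. We claim that

$$|\mathbb E\,\bar u_i(F')-\bar u_i(F)|\le\eta\,\bar u_i(F).\tag{13}$$

Expanding $\prod_{j\in F'\setminus F}(1+\chi_j)$ shows that the difference is $\sum_{l\ge1}\mathbb E[u_i\Phi_l\mid\mathcal A_F]$, where

$$\Phi_l=\sum_{|K|=l}\Pr[K\subseteq F'\setminus F]\prod_{j\in K}\chi_j.$$

This is a polynomial of degree $2l$ in the colors off $F$. Its coefficients are nonnegative, are at most $l!\rho^l$, and sum to at most $\binom wl$. Hence $\|\Phi_l\|_2^2\le(w\rho)^l$.

Bonami's inequality [2] states that $\|\Phi\|_L\le(L-1)^{r/2}\|\Phi\|_2$ for a polynomial of degree $r$ in independent uniform signs and $L\ge2$. With Hölder's inequality it gives

$$|\mathbb E[u_i\Phi_l\mid\mathcal A_F]|\le t^{1/L}\,\bar u_i(F)\,\|\Phi_l\|_L\le2(\eta/4)^l\,\bar u_i(F).$$

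Summing over $l$ proves (13).

*Balancing the accounts.* Define

$$C_{ij}=\sum_xy_j(x)\,\mathbb E\,\bar u_i(F_j),\qquad T_{ij}=\sum_xy_j(x)\,\mathbb E\,\bar u_i(F_j\cup F^i),\qquad R=\sum_{i,x}\sigma_i(x)\,\mathbb E\,\bar u_i(F^i).$$

Applying (13) to the pieces of $y_j$ gives $|T_{ij}-C_{ij}|\le\eta C_{ij}$. Next apply it to the pieces of $\sigma_i$, choosing $j$ with probability proportional to $M_{ij}^\pm y_j(x)$. This gives

$$\sum_{i,j}M^+_{ij}T_{ij}\ge(1-\eta)R,\qquad\sum_{i,j}M^-_{ij}T_{ij}\le(1+\eta)(1-\varepsilon)R.$$

The price inequalities give $\sum_iM_{ij}C_{ij}\le0$ for each $j$, strictly for $j=0$. Therefore

$$\frac{1-\eta}{1+\eta}\,R\le\sum_{i,j}M^+_{ij}C_{ij}<\sum_{i,j}M^-_{ij}C_{ij}\le\frac{1+\eta}{1-\eta}\,(1-\varepsilon)R.$$

It follows that $R>0$ and $1-\varepsilon>\big((1-\eta)/(1+\eta)\big)^2\ge1-4\eta$. ∎

Specialized to monotone circuits, Theorem 2 recovers the bound of Cavalar, Göös, Riazanov, Sofronova and Sokolov [4]. For circuits, Rao [14] has since obtained the better bound $\exp(\Omega(\sqrt n))$. Theorem 2 applies in addition to all tolerant systems (12), including those with cycles and arbitrary real coefficients.

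## 3. Conclusion

Some instability in linear programming comes from the way a problem is written, and rewriting removes it. For the family (L), instability survives every small rewriting. Each reformulation of polynomial size needs at least $n^{1/30}$ significant bits to be safe against arbitrary errors in the last place, whereas $O(n)$ bits suffice. Auxiliary variables, an unlimited exponent range and semidefinite constraints do not avoid the lower bound. Exponential size does avoid it, so size and precision have to be judged together.

Both theorems are asymptotic, and both concern worst-case errors in a single formulation that serves all sets of available activities. We have not tried to optimize the exponent $1/30$. For the assignment problem, the best tolerance of an inequality formulation of polynomial size lies between $1/(8n)$ and $n^{-1/2+o(1)}$. We have not determined its exact order, nor whether Theorem 2 extends to formulations with equations or semidefinite constraints.
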